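# Explaining Almost Deterministic MDPs Is PSPACE-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

In a deterministic grid world with a few reward sources, Bertram and Wei explain the optimal policy by comparing peaks of the value function: the dominant peak tells where the agent will go. We show that, unless P = PSPACE, no efficient explanation of this kind survives an arbitrarily small amount of unbiased noise. Our environment is fixed and consists of five robots on an empty planar grid. The input is an initial state and the positions, in binary, of a constant number of unit rewards. Predicting which reward is collected is PSPACE-hard, even when every optimal policy collects the same one with overwhelming probability. The proof shows that the positions of distant rewards can force optimal policies to execute a prescribed rule made of linear threshold tests. It also gives an example with one robot and two rewards in which the agent almost always goes to a reward that contributes almost none of the value.

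## 1 Introduction

A Markov Decision Process (MDP) models an agent that chooses actions to maximize its expected discounted reward. Solving the MDP gives an action for each state. A person supervising the agent often wants to know something else, namely where the agent is going and which reward draws it there. When the state space is very large, this should be answered without tabulating the value function or simulating the whole trajectory.

Bertram and Wei [1] address this question for deterministic MDPs with sparse positive rewards, building on the algorithms of [2, 3]. Each reward source creates a peak in the value function. They use the peak that dominates at the initial state to identify the destination, to divide the state space into regions of dominance, and to apportion the value among the collected rewards. On a grid, the number of arithmetic operations does not depend on the number of states. They suggest that their explanations should carry over to any broader class of MDPs to which the solution method extends. Stochastic MDPs are named as such a class in [2, 3].

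In this paper, we examine what happens when each move on an empty grid goes astray with a small probability $\varepsilon$. For every fixed rational discount factor and noise level $0<\varepsilon<1/2$, we show that:

1. the nearest reward is still collected when it is nearer than all others by a fixed factor exceeding $1/(1-2\varepsilon)$ (Theorem 1);
2. without such a margin, the positions of the rewards can program the optimal policy (Theorem 2);
3. with five robots and a constant number of unit rewards, identifying the collected reward is PSPACE-hard, and regions of dominance can alternate exponentially often along a line (Theorem 3);
4. with one robot and two rewards, the dominant peak and the relative contributions can both point to the wrong destination (Theorem 4).

The hardness result applies to every prediction method, whether or not it uses peaks. On the hard instances, the largest peak still gives the value of the initial state up to a constant factor, by an explicit formula.

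## 2 Related Work

Taking a maximum of single-goal value functions also underlies task composition in deterministic MDPs [4]. Terrés-Caballero and van Hoof [5] show that in a stochastic MDP with exponentially many actions, every set of goals can require a different optimal action. On the positive side, Mansour, Moshkovitz and Rudin [6] show that mazes of fixed dimension have optimal policies given by shallow decision trees. Their result allows noise that leaves the agent in place. These are the closest results we know on the reach of this type of explanation, and neither gives a computational lower bound.

Succinctly described MDPs are hard in general [7]. Stateless two-player games on a lattice are EXPTIME-complete in dimension one [8] and undecidable in dimension two [9]. Multiagent stochastic shortest path problems are PSPACE-hard when the number of agents grows [10]. In all of these results the dynamics are part of the input and carry the computation. Here the dynamics, the discount factor, the number of robots and the reward sizes are fixed, and the number of rewards is bounded.

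Several of our ingredients are known. We use the Green function estimate of Ney and Spitzer [11, 12]. Lemma 2 adapts the classical translation argument for the Choquet–Deny theorem [13] to the Bellman operator. We represent a hyperplane arrangement by a convex function, as in [14]. Piecewise constant dynamics are known to simulate machines [15], and our use of counters follows [16, 17]. The effect we exploit, that a discounting agent seeks risk in the time at which it is paid, is familiar in economics [18].

To our knowledge, it has not been shown before that reward positions alone can make the optimal trajectories of a fixed, homogeneous, nearly deterministic MDP perform arbitrary space-bounded computations.

## 3 Review of Key Concepts

**The environment.** There are $n$ robots on $\mathbb Z^2$, and they may share cells. A state is $x=(y,z)\in\mathbb Z^n\times\mathbb Z^n$, with robot $i$ at $(y_i,z_i)$. Let $e_i$ and $f_i$ be the unit vectors that move robot $i$ east and north. The actions are the $4n$ vectors $\pm e_i,\pm f_i$. When an action is chosen:

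- with probability $p=1-\varepsilon$ it is executed;
- with probability $\varepsilon_1$ the commanded robot veers, taking one of the two perpendicular steps uniformly at random;
- with probability $\varepsilon_2$ a uniformly random one of the $4n$ moves is executed.

Here $\varepsilon=\varepsilon_1+\varepsilon_2<1/2$. The numbers $\varepsilon_1,\varepsilon_2>0$ and the discount factor $\gamma\in(0,1)$ are fixed rationals. For $n=1$ we also allow $\varepsilon_1=0$. We write $T_a(u)>0$ for the probability of the unit step $u$ under action $a$. The mean step is $pa$.

A finite nonempty set $R$ of states carries reward $1$, and all other states carry reward $0$. As in [1], the process never terminates. The optimal value function satisfies

$$V(x)=\mathbf 1_R(x)+\gamma\max_a\sum_uT_a(u)V(x+u).$$

An optimal policy always chooses a maximizing action and may break ties in any way. We write $\rho_x(u)=V(x+u)/V(x)$. Since $V(x)\ge\gamma pV(x+u)$, these ratios lie in $[\gamma p,1/(\gamma p)]$. Throughout, $|\cdot|$ is the $\ell_1$ norm.

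**Peaks.** Let $\tau_s$ be the hitting time of $s$. The *peak* of $s$ is $\mathcal P_s(x)=\sup_\pi\mathbb E_x^\pi\gamma^{\tau_s}$. Up to a constant factor, this is the value function when $s$ is the only reward. Heading for one reward, or counting each reward separately, gives

$$\max_{s\in R}\mathcal P_s(x)\le V(x)\le\frac1{1-\gamma}\sum_{s\in R}\mathcal P_s(x).\tag{1}$$

Without noise, $\mathcal P_s(x)=\gamma^{|s-x|}$. If no two rewards are adjacent, then $V=\max_s\mathcal P_s/(1-\gamma^2)$ and the agent goes to a nearest reward. This is the dominant peak of [1].

**Green functions.** For $\theta\in\mathbb R^{2n}$, put

$$M_a(\theta)=\sum_uT_a(u)e^{\theta\cdot u}=pe^{\theta\cdot a}+\varepsilon_1\cosh(\theta\cdot a^\perp)+\frac{\varepsilon_2}{2n}\sum_{l=1}^{2n}\cosh\theta_l,\tag{2}$$

where $a^\perp$ is a perpendicular step of the same robot. Let

$$h_a(w)=\max\{\theta\cdot w:M_a(\theta)\le1/\gamma\}.$$

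The set in this maximum is compact and contains $0$ in its interior, and $M_a$ has positive definite Hessian. Hence $h_a$ is sublinear and smooth away from $0$. Its gradient at $w$ is the boundary point $\theta$ at which $\nabla M_a(\theta)$ points along $w$.

Let $G_a(w)=\sum_t\gamma^t\Pr(X_t=w)$ for the walk from $0$ that always uses action $a$. We use the following form of the Ney–Spitzer theorem ([11]; [12, Theorem 25.15]). There are $c,C>0$ such that, for all $w\in\mathbb Z^{2n}$,

$$c\le G_a(w)\,(1+|w|)^{n-1/2}\,e^{h_a(w)}\le C.\tag{3}$$

The theorem is often stated without discounting, for irreducible finitely supported walks with nonzero mean. To obtain (3), apply it to the step law $\gamma T_a(u)e^{\theta\cdot u}$, where $M_a(\theta)=1/\gamma$.

## 4 Methodology

Most of the discounted value of a distant reward comes from rare trajectories on which the noise is helpful. The optimal action is chosen for those trajectories, but the agent actually follows the mean. The peak that chose the action can therefore be overtaken by another peak, which chooses another action. We will arrange for this to happen exponentially many times among a constant number of peaks.

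### 4.1 Dominance

We begin with the part of the deterministic picture that survives. Let $\tau$ be the first time at which the agent is in $R$.

**Theorem 1.** *For every $\kappa>1/(1-2\varepsilon)$ there are $C,c>0$ such that, for every $R$, every initial state $x$ and every optimal policy,*

$$\Pr(\tau\ge t)\le Ce^{-ct}\qquad\text{for all integers }t\ge\kappa\operatorname{dist}(x,R).$$

*In particular, if all rewards but one are at distance at least $t$, the remaining one is collected first with probability at least $1-Ce^{-ct}$.*

*Proof.* Let $b=\sup_{x,u}\log\rho_x(u)$, so that all ratios lie in $[e^{-b},e^b]$. Commanding $u$ at $x$ shows that $1\ge\gamma(p\rho_x(u)+\varepsilon e^{-b})$. Hence

$$pe^b+\varepsilon e^{-b}\le1/\gamma.$$

Outside $R$, the ratio $Z=V(X_{t+1})/V(X_t)$ under an optimal action has conditional mean $1/\gamma$. In particular $b\ge\log(1/\gamma)$.

Fix $\alpha>0$. On $[e^{-b},e^b]$, the convex function $Z\mapsto Z^{-\alpha/b}$ lies below its chord. The chord is decreasing, so its value at $1/\gamma$ is at most its value at $pe^b+\varepsilon e^{-b}$. This gives

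$$\mathbb E\,Z^{-\alpha/b}\le q:=pe^{-\alpha}+\varepsilon e^{\alpha}.$$

By iteration, $\mathbb E[V(X_t)^{-\alpha/b};\,\tau\ge t]\le q^tV(x)^{-\alpha/b}$. We have $V\le1/(1-\gamma)$ everywhere and $V(x)\ge e^{-b\operatorname{dist}(x,R)}$. Therefore

$$\Pr(\tau\ge t)\le(1-\gamma)^{-\alpha/\log(1/\gamma)}\,\bigl(qe^{\alpha/\kappa}\bigr)^t.$$

At $\alpha=0$, the quantity $qe^{\alpha/\kappa}$ equals $1$ and has derivative $1/\kappa-(1-2\varepsilon)<0$. A small $\alpha$ finishes the proof. ∎

### 4.2 Reading Actions from Peaks

Equation (1) determines $V$ only up to a constant factor. We now show that this can be enough to determine the optimal action exactly.

**Definition 1.** A *slope* $\theta\in\mathbb R^{2n}$ is *$a$-regular* if $M_a(\theta)=1/\gamma$ and $M_{a'}(\theta)<1/\gamma$ for every other action $a'$.

**Lemma 1.** *Let $w=s-x$. For every action $a$,*

$$\mathcal P_s(x)\ge c\,(1+|w|)^{-(n-1/2)}e^{-h_a(w)}.$$

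*For every $a$-regular $\theta$,*

$$\mathcal P_s(x)\le C\,(1+|w|)^{-(n-1/2)}e^{-\theta\cdot w}.$$

*Here $c>0$ is a constant, and $C$ is uniform over compact sets of $a$-regular slopes.*

*Proof.* Always using $a$ gives $\mathbb E\gamma^{\tau_s}=G_a(w)/G_a(0)$, so the lower bound follows from (3).

For the upper bound, choose $\lambda>0$ with $\gamma M_{a'}(\theta)\le e^{-\lambda}$ for all $a'\ne a$. Define

$$\Phi(w)=\sum_{w'}G_a(w-w')\,e^{-\theta\cdot w'-\lambda|w'|}.$$

We have $h_a(w)\ge\theta\cdot w$ for all $w$, and $1+|w|\le(1+|w-w'|)(1+|w'|)$. Together with (3), these show that $\Phi$ satisfies the claimed upper bound.

Since $\gamma\sum_uT_a(u)G_a(w-u)\le G_a(w)$, the same inequality holds for $\Phi$. The function $e^{\theta\cdot w}\Phi(w)$ is a positive combination of translates of $e^{-\lambda|w|}$, so $\Phi(w-u)\le e^{\lambda+\theta\cdot u}\Phi(w)$. For $a'\ne a$ this gives

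$$\gamma\sum_uT_{a'}(u)\Phi(w-u)\le\gamma e^\lambda M_{a'}(\theta)\Phi(w)\le\Phi(w).$$

Thus $\gamma^t\Phi(s-X_t)$ is a nonnegative supermartingale under every policy. As $\Phi(0)\ge1$, we obtain $\mathcal P_s(x)\le\Phi(w)$. ∎

**Lemma 2.** *For all $B,\eta>0$ there is a radius $r$ with the following property, for every $R$ and $x$. Suppose the ball of radius $r$ about $x$ contains no reward. Suppose also that $|\log V-F|\le B$ on this ball, where $F$ is a maximum of finitely many affine functions with set of slopes $\Theta$. Then, for every unit step $u$,*

$$\min_{\theta\in\Theta}\theta\cdot u-\eta\le\log\rho_x(u)\le\max_{\theta\in\Theta}\theta\cdot u+\eta.\tag{4}$$

*Proof.* It suffices to prove the upper bound, since the lower bound is the upper bound at $x+u$ for the step $-u$.

Suppose the upper bound fails for a sequence of examples with $r\to\infty$. We may take $x=0$ and $u$ fixed. Put $\alpha=\max_\Theta\theta\cdot u$. For integers $t\ge0$,

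$$V(x'+tu)\le e^{t\alpha+2B}V(x')\tag{5}$$

whenever both points are in the ball. The numbers $\alpha$ are bounded below by (5) with $t=1$. They are bounded above because the upper bound in (4) fails.

Ratios at neighboring states are bounded, so along a subsequence $\alpha$ converges and $V/V(0)$ converges pointwise to a positive function $W$. On the whole lattice, $W$ satisfies (5) and

$$W(x')=\gamma\max_a\sum_{u'}T_a(u')W(x'+u').$$

Moreover, $g:=\sup_{x'}W(x'+u)/W(x')\ge e^{\alpha+\eta}$. By taking a further limit of normalized translates of $W$, we may assume that the supremum is attained at $0$.

Suppose it is attained at $x'$, and let $a$ be a maximizing action at $x'+u$. Then

$$gW(x')=\gamma\sum_{u'}T_a(u')W(x'+u+u')\le g\gamma\sum_{u'}T_a(u')W(x'+u')\le gW(x').$$

Equality holds term by term. Since $T_a(u)>0$, the supremum is also attained at $x'+u$. Hence $W(tu)=g^tW(0)$ for all $t\ge0$, which contradicts (5). ∎

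We can now place rewards so that their peaks have prescribed shapes.

**Definition 2.** Let $D$ be large, let $\theta$ be $a$-regular, and let $|c|\le\sqrt D$. Put

$$w_\theta=\frac{\nabla M_a(\theta)}{\theta\cdot\nabla M_a(\theta)}.$$

The denominator is positive by convexity, since $M_a(0)<M_a(\theta)$. A *reward with slope $\theta$ and offset $c$* is a lattice point $s$ within distance $2n$ of $(D-c)w_\theta$. Its *level* is the affine function $F_s(x)=\theta\cdot x+c$.

Fix a finite list of regular slopes, and place one reward for each entry. We have $\theta\cdot(s-x)=D-F_s(x)+O(1)$, so Lemma 1 gives

$$\log\mathcal P_s(x)\le F_s(x)-D+O(1)\qquad\text{for all }x.\tag{6}$$

For $|x|\le\sqrt D$, we have $s-x=Dw_\theta+O(\sqrt D)$. The gradient of $h_a$ at $Dw_\theta$ is $\theta$, and its Hessian nearby is $O(1/D)$. Hence $h_a(s-x)=\theta\cdot(s-x)+O(1)$, and the two bounds of Lemma 1 match:

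$$\log\mathcal P_s(x)=F_s(x)-D-(n-\tfrac12)\log D+O(1)\qquad\text{for }|x|\le\sqrt D.\tag{7}$$

By (1), the same formula holds for $\log V$ with $\max_sF_s$ in place of $F_s$. The error bounds do not depend on $D$ or the offsets.

Given a tolerance $\eta$, take the radius $r$ from Lemma 2 for this error bound. Put $C_0=2r\max|\theta|$, with the maximum over the list. Call $s$ *active* at $x$ if

$$F_s(x)\ge\max_{s'}F_{s'}(x)-C_0.$$

Only active rewards can attain the maximum level within distance $r$ of $x$. Therefore, **for large $D$ and $|x|\le\sqrt D/2$, inequality (4) holds with $\Theta$ the set of slopes active at $x$.**

It remains to choose the slopes. We need slopes that agree in every east coordinate but call for different robots. Each must also be joined by a chain of nearby slopes to a slope whose reward lies straight ahead of that robot.

**Lemma 3.** *There are $\sigma>0$, $\eta\ge\eta'>0$, numbers $0<\beta_0<\dots<\beta_K$ and numbers $1=t_0>\dots>t_K=0$ such that the slopes*

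$$\theta_i^r=\beta_re_i+t_r\Bigl(\beta_0\sum_{j\ne i}e_j+\sigma f_i\Bigr)\qquad(1\le i\le n,\ 0\le r\le K)$$

*are $e_i$-regular and satisfy $|\theta_i^r-\theta_i^{r-1}|\le\eta$ for $r\ge1$. Moreover, the following hold for every $R$ and every $x\notin R$.*

*(a) If $r\ge1$ and $|\log\rho_x(u)-\theta_i^r\cdot u|\le3\eta$ for all $u$, then $e_i$ is the only optimal action at $x$.*

*(b) If (4) holds with tolerance $2\eta'$ and $\Theta=\{\theta_i^0:i\in I\}$ for a nonempty set $I$, then every optimal action at $x$ is $e_i$ for some $i\in I$.*

*For $n=1$ we may take $K=1$.*

*Proof.* For small $\sigma$, let $\beta_0>0$ solve $M_{e_i}(\beta_0\sum_je_j+\sigma f_i)=1/\gamma$. As $\sigma\to0$, this solution tends to a positive limit. Since $p>\varepsilon_1$ and $e^\beta>\cosh\beta$ for $\beta>0$, we can fix a small rational $\sigma>0$ with

$$pe^\sigma+\varepsilon_1\cosh\beta<pe^\beta+\varepsilon_1e^{-\sigma}\tag{8}$$

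at $\beta=\beta_0$. Then (8) also holds for all larger $\beta$.

For $t\in[0,1]$, let $\beta(t)>0$ be the number for which $M_{e_i}=1/\gamma$ at the slope

$$\beta(t)e_i+t\Bigl(\beta_0\sum_{j\ne i}e_j+\sigma f_i\Bigr).$$

By (2), $\beta(t)$ is continuous and strictly decreasing, with $\beta(1)=\beta_0$.

We compare the actions at this slope, omitting the last term of (2), which is common to all of them. Action $e_i$ gives $pe^{\beta(t)}+\varepsilon_1\cosh(t\sigma)$, and $-e_i$ gives less. For $j\ne i$, the actions $\pm e_j$ give at most $pe^{t\beta_0}+\varepsilon_1$, which is strictly less. The actions $\pm f_j$ give at most $pe^\sigma+\varepsilon_1\cosh\beta(t)$, which is strictly less by (8). So the whole path of slopes is $e_i$-regular.

The optimal actions at $x$ are those that maximize $\sum_uT_a(u)\rho_x(u)$. By continuity and compactness, a single $\eta$ makes (a) true along the whole path. We then choose a sufficiently fine rational subdivision $t_r$ and set $\beta_r=\beta(t_r)$. If $n=1$, the endpoint $t=0$ does not depend on $\sigma$, and the other endpoint tends to it as $\sigma\to0$. Choosing $\eta$ for that endpoint first, and $\sigma$ afterwards, gives $K=1$.

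For (b), note that $\max_a\sum_uT_a(u)\rho_x(u)=1/\gamma$. By compactness, it suffices to consider an arbitrary vector $\rho$ that has this property and satisfies the hypothesis with tolerance zero. Then

$$\rho(\pm e_j)=e^{\pm\beta_0},\qquad e^{-\sigma}\le\rho(\pm f_j)\le e^\sigma,\qquad\rho(\pm f_j)=1\ \text{ for }j\notin I.$$

Put $m_j=(\rho(f_j)+\rho(-f_j))/2$. Omitting the common term again, action $e_j$ gives $pe^{\beta_0}+\varepsilon_1m_j$. It beats $-e_j$, and by (8) it beats all north and south actions. So a maximizing action is some $e_j$ with $m_j$ maximal.

If $j\notin I$, then every $m_l$ is at most $m_j=1$, and

$$\frac1\gamma\le pe^{\beta_0}+\varepsilon_1+\frac{\varepsilon_2}2(\cosh\beta_0+1)<M_{e_j}(\theta_j^0)=\frac1\gamma.$$

This is a contradiction. ∎

### 4.3 Programming the Optimal Policy

Our programs look at the east coordinates of the robots and choose one robot to move east. We identify $y\in\mathbb R^n$ with $(y,0)$.

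**Definition 3.** A *rule* consists of vectors $\ell_1,\dots,\ell_J\in\mathbb Z^n$ and a label $\Lambda(\chi)\in\{1,\dots,n\}$ for each sign pattern $\chi\in\{\pm1\}^J$. Let $Q$ be a positive integer, and let $b_j\in\frac12\mathbb Z\cap[-Q,Q]$ be thresholds.

- A pattern $\chi$ is *consistent* at $y$ if $\chi_j(\ell_j\cdot y-b_j)\ge-1/Q$ for all $j$.
- A *run* fixes a step length in $(0,1/Q]$. It repeatedly picks any consistent pattern $\chi$ and takes a step along $e_{\Lambda(\chi)}$.
- The rule *exits from $y\in[-Q,Q]^n$ through $i$* if every run from $y$ leaves this cube by a step along $e_i$ and afterwards steps only along $e_i$.

**Theorem 2.** *For every rule there is a constant $k$ such that the following holds for all large $Q$ and all thresholds. In time polynomial in $\log Q$, one can compute a set $R$ of at most $k$ rewards with coordinates $O(Q^{26})$, including distinct rewards $s_1,\dots,s_n$. If the rule exits from $y\in\mathbb Z^n$ through $i$, and $x_0=(Q^{10}y,0)$, then:*

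*(a) under every optimal policy from $x_0$, with probability at least $1-2^{-Q}$, the first $2^Q$ rewards are all collected at $s_i$;*

*(b) $\mathcal P_{s_i}(x_0)\le2^{-Q}(1-\gamma)V(x_0)$.*

*For $n=1$ and $J=0$ we may take $k=2$.*

*Proof.* Put $L=Q^{10}$, $Y=Q^{12}$ and $D=Q^{26}$. Constants depend only on the environment and the rule, and $o(\cdot)$ refers to $Q\to\infty$. With the notation of Lemma 3, let

$$\mu=\min_r(\beta_r-\beta_{r-1}),\qquad\omega=\min\Bigl\{\eta',\ \frac\mu{10(K+1)}\Bigr\}.$$

**The rewards.** For each pattern $\chi$, place a *pattern reward* with slope and offset

$$\theta_\chi=\beta_0\sum_{j=1}^ne_j+\nu\sum_{j=1}^J\chi_j\ell_j+\sigma_\chi f_{\Lambda(\chi)},\qquad c_\chi=-\nu L\sum_{j=1}^J\chi_jb_j.$$

Here $\nu>0$ is a small rational constant. The derivative of $M_{e_j}$ along $f_j$ is positive at $\theta_j^0$. So for small $\nu$, the implicit function theorem gives a $\sigma_\chi$ for which $\theta_\chi$ is $e_{\Lambda(\chi)}$-regular and within $\omega$ of $\theta^0_{\Lambda(\chi)}$. The level of this reward satisfies

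$$F_\chi(y,0)=\beta_0\sum_jy_j+\nu\sum_j\chi_j(\ell_j\cdot y-Lb_j).\tag{9}$$

Next, put $c_0=0$ and $c_r=c_{r-1}-rY(\beta_r-\beta_{r-1})$. The lines $H_r(v)=\beta_rv+c_r$ satisfy

$$H_r(v)-H_{r-1}(v)=(\beta_r-\beta_{r-1})(v-rY).\tag{10}$$

For each robot $j$ and each $1\le r\le K$, place a *relay reward* with slope $\theta_j^r$ and offset $c_r$. Call its level $F_{j,r}$, and let $s_j$ be the one with $r=K$. By (2),

$$s_j=Se_j+O(1),\qquad S=(D-c_K)/\beta_K.$$

Every slope $\theta$ in use other than the $\theta_j^K$ has a nonzero north coordinate, and so does its $w_\theta$. Hence each $s_j$ is at distance $\Omega(D)$ from all other rewards.

There are at most $k=2^J+nK$ rewards, and the slopes do not depend on $Q$ or the thresholds. Each of $\beta_0,\beta_r,\sigma_\chi$ is the logarithm of a root of an explicit quadratic, so the positions can be computed in time polynomial in $\log Q$. We define active rewards using tolerance $\eta'$.

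At $x_0$, the pattern levels are $O(LQ)=o(Y)$ in absolute value, while $F_{i,K}(x_0)\le-\mu Y+o(Y)$. Thus (1) and (7) give (b).

**The mean path.** Let $a_0,a_1,\dots$ be the actions taken, and put $\bar X_t=x_0+p\sum_{t'<t}a_{t'}$. Each coordinate of $X_t-\bar X_t$ is a martingale with increments at most $2$ in absolute value. Let $\mathcal E$ be the event that, for every $t$, all these coordinates are at most $(t+Y)^{2/3}$ in absolute value. Azuma's inequality gives

$$\Pr(\mathcal E^c)\le\sum_{t\ge1}4n\,e^{-(t+Y)^{1/3}/8}\le2^{-Q-1}.$$

Let $T$ be the first time at which $\bar X_t\cdot e_i>S-D^{3/4}$. We claim that on $\mathcal E$, the sequence $\bar X_t/L$ is a run up to time $T$, with step length $p/L$, and that no reward is visited before $T$.

We argue by induction. Suppose the sequence is a run up to a time $t<T$, and write $v=\bar X_t\cdot e_i$. The rule exits through $i$, so $v\ge-LQ$ and the other coordinates of $\bar X_t$ are at most $LQ$ in absolute value. All actions so far were east moves, so $t=O(Y+|v|)$. Hence

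$$|X_t-\bar X_t|=O\bigl((Y+|v|)^{2/3}\bigr),\qquad X_t=ve_i+o(Y+|v|).\tag{11}$$

For $x$ within bounded distance of $X_t$, it follows that, up to additive errors $o(Y+|v|)$,

$$F_{i,r}(x)=H_r(v),\qquad|F_\chi(x)-H_0(v)|\le\omega|v|,\qquad F_{j,r}(x)\le H_0(v)-\mu Y\quad(j\ne i).\tag{12}$$

If $v>LQ$, then every pattern consistent at $\bar X_t/L$ has label $i$, because any such pattern could continue the run. In that case the action $e_i$ continues the run. We consider two cases.

**Case 1: $v\le(K+1)Y$.** Here $|X_t|\le\sqrt D/2$. So $X_t\notin R$, and (4) applies to the active slopes.

Every active pattern is consistent at $\bar X_t/L$. Otherwise, by (9), flipping one sign would raise its level at $\bar X_t$ by more than $2\nu L/Q=2\nu Q^9$. By (11), moving from $\bar X_t$ to $X_t$ changes each level by only $O(Q^8)$, so the pattern could not be active.

Call the pattern rewards group $0$, and call the relay with slope $\theta_i^r$ group $r$. The errors in (12), including $\omega|v|$, are at most $\mu Y/9$. So no relay of another robot is active. Let $r\in\{0,\dots,K\}$ be an index nearest to $v/Y$. By (10), every line other than $H_{r-1}$ and $H_r$ is at least $\mu Y/2$ below the highest line at $v$. Thus only groups $r-1$ and $r$ can be active.

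If $r=0$, only pattern rewards are active. Since $\omega\le\eta'$, Lemma 3(b) shows that every optimal action is $e_{\Lambda(\chi)}$ for some active pattern $\chi$. This continues the run.

If $r\ge1$, then $v\ge Y/2>LQ$, so any active pattern has label $i$. All active slopes are then within $2\eta$ of $\theta_i^r$. By Lemma 3(a), the action is $e_i$.

**Case 2: $(K+1)Y<v\le S-D^{3/4}$.** Let $x$ range over a ball of any fixed radius about $X_t$. By (10), $H_K(v)-H_r(v)\ge\mu v/(K+1)$ for all $r<K$. So (6) and (12) give

$$\log\mathcal P_s(x)\le H_K(v)-D-\frac{0.9\,\mu v}{K+1}+o(v)\qquad(s\ne s_i).$$

On the other hand, $h_{e_i}(s_i-x)\le\beta_K(S-v)+o(v)$ and $\log D=o(v)$. The lower bound in Lemma 1 therefore gives

$$\log\mathcal P_{s_i}(x)\ge H_K(v)-D-o(v).$$

Thus $s_i$ has strictly the largest peak on the ball. The ball does not contain $s_i$. It contains no other reward either, since a peak equals $1$ at its own reward.

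We have $s_i-x=(S-v)e_i+O(D^{2/3})$ with $S-v\ge D^{3/4}$. Hence $\nabla h_{e_i}(s_i-x)=\theta_i^K+o(1)$, and for large $Q$ these gradients lie in a fixed compact set of $e_i$-regular slopes. Applying Lemma 1 with these slopes, and then (1), we get

$$\log V(x)=-h_{e_i}(s_i-x)-(n-\tfrac12)\log(1+|s_i-x|)+O(1),$$

with an error bound that does not depend on the radius. On the ball, the explicit terms equal an affine function of slope $\theta_i^K$, up to $o(1)$. By Lemmas 2 and 3(a), the action is $e_i$. This completes the induction.

**Arrival.** On $\mathcal E$, the stopping time $T$ is finite, no reward is visited before it, and $|X_T-s_i|\le2D^{3/4}$. All other rewards are at distance $\Omega(D)$. Apply Theorem 1 at time $T$ whenever these conclusions hold, and again one step after each visit to $s_i$. Each application fails with conditional probability $e^{-\Omega(D)}$. A union bound over $2^Q$ applications proves (a). ∎

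Theorem 2 does not depend on the grid being infinite. Replace the lattice by the box $[-CD,CD]^{2n}$, where a step into a wall leaves the state unchanged. At the states used above, $V\ge(\gamma p)^{O(D)}$, and the walls change $V$ by at most $\gamma^{(C-O(1))D}/(1-\gamma)$. For a large constant $C$, our estimates of $V$ therefore change by at most a factor of two. Lemmas 2 and 3 are local, and the proof of Theorem 1 applies unchanged. So Theorem 2 and the results below also hold for finite, fully connected MDPs.

### 4.4 Identifying Collected Rewards

We now write a rule under which five robots overtake one another in turn and store a computation in the gaps between them.

**Theorem 3.** *Let $n=5$. For every language $\mathcal L$ in PSPACE there is a constant $k$ with the following property. In time polynomial in $m$, one can compute*

- *from $m$ alone, a set $R_m$ of at most $k$ unit rewards, with two distinguished members $s_1,s_2$;*
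- *from a word $w\in\{0,1\}^m$, an initial state $x_w$.*

*Under every optimal policy from $x_w$, with probability at least $1-2^{-2^m}$, the first $2^{2^m}$ rewards are all collected at $s_1$ if $w\in\mathcal L$, and all at $s_2$ otherwise. The states $x_w$ lie on one axis-parallel line, in lexicographic order.*

*In particular, for some constant $k$, predicting the collected reward among at most $k$ unit rewards is PSPACE-hard.*

*Proof.* **From a machine to a recurrence.** A polynomial-space decider for $\mathcal L$ can be run on a circular queue of $m'=\mathrm{poly}(m)\ge m$ bits. A finite control repeatedly removes the front bit and appends a bit. We encode the initial tape in blocks, so that the initial queue, read as a binary number, increases with $w$.

Put $N=2^{m'}$ and store the queue in a counter. One queue operation can be performed with a second counter, unit increments and decrements, and comparisons with $0$ and $N$:

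1. Move the contents to the second counter, doubling them. Comparison with $N$ reveals the front bit.
2. If the bit is $0$, move everything back. Otherwise move back the excess over $N$ and clear the rest.
3. Add the new bit.

Both counters stay in $[0,2N]$. By inserting idle steps, we may assume that they are updated alternately. The configuration at time $t$ is then $(q_t,u_t,u_{t+1})$, where $q_t$ is the control state, $u_0=0$, and $u_1$ is the initial queue. Both $q_{t+1}$ and $u_{t+2}-u_t\in\{-1,0,1\}$ are determined by $q_t$ and the comparisons of $u_t,u_{t+1}$ with $0$ and $N$.

We make the accepting and rejecting states absorbing, with no further change to the counters. One of them is reached within $O(N^2)$ steps, since no earlier configuration can repeat.

Number the control states from $0$, put $q_{-1}=0$, and define

$$d_t=3+u_t+(2N+1)q_{t-1}.$$

For each state $q$, cut the real line at the four points

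$$3+(2N+1)q+\{-\tfrac12,\ \tfrac12,\ N-\tfrac12,\ N+\tfrac12\}.$$

The interval containing $d_t$ determines the comparisons of $u_t$. It also determines $q_{t-1}$, which we call the state of the interval. Consequently

$$d_{t+2}=d_t+c(I,I'),\tag{13}$$

where $I$ and $I'$ are the intervals containing $d_t$ and $d_{t+1}$. The integers $c(I,I')=O(N)$ are read from the transition table. The number of intervals does not depend on $N$.

**The rule.** Take indices modulo $5$, and let $g_i=y_{i+1}-y_i$. These gaps sum to zero. Moving robot $i$ increases $g_{i-1}$ and decreases $g_i$.

For every $i$, the rule compares $g_i$ with $0$ and with each cut point. It also compares $g_{i-1}-g_{i+2}$ with each $c(I,I')$. Given a pattern, let $\mathcal N$ be the set of indices whose gap it reports as negative. The label is defined as follows.

1. If $\mathcal N=\{i-1,i\}$, the label is $i$.
2. If $\mathcal N=\{i\}$, let $I,I'$ be the intervals reported for $g_{i+2},g_{i+3}$. The *exit condition* is that $i=1$ and the state of $I'$ is accepting, or that $i=2$ and it is rejecting. The label is $i$ if the exit condition holds or if the pattern reports $g_{i-1}-g_{i+2}<c(I,I')$. Otherwise it is $i+1$.
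3. All remaining patterns, including those in case 2 that report no valid interval, have label $1$.

Only the thresholds depend on $m$. Put $Q=CN^3$ for a large integer constant $C$, and let $\delta=1/Q$. The initial point is

$$y=(1,\ 0,\ 3,\ 3+d_0,\ 3+d_0+d_1).$$

**Every run follows the recurrence.** We divide a run into stages $t=0,1,\dots$, and let $i\equiv t+1\pmod5$. We show that stage $t$ begins with

$$g_{i-1}\le-1,\quad g_i\le-1,\quad g_{i+1}\ge2,\quad|g_{i+2}-d_t|\le2\delta t,\quad|g_{i+3}-d_{t+1}|\le2\delta t.\tag{14}$$

This holds for $t=0$. Only $O(N^2)$ stages will occur, so we may assume that $2\delta(t+1)\le1/4$. As long as $g_{i+2}$ and $g_{i+3}$ do not change, every consistent pattern reports them as positive and reports the intervals $I,I'$ of $d_t,d_{t+1}$. Put $\hat g=g_{i+2}+c(I,I')$. By (13), $|\hat g-d_{t+2}|\le2\delta t$, and so $\hat g-\delta\ge2$.

Suppose first that the exit condition fails. We end the stage when $g_{i+1}\le-1$ for the first time. During the stage we maintain three facts:

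- only robots $i$ and $i+1$ have moved;
- $g_{i-1}\le\hat g+2\delta$;
- if robot $i+1$ has moved, then $g_{i-1}\ge\hat g-\delta$.

Before robot $i+1$ moves, we have $g_i\le-1$ and $g_{i+1}\ge2$. So $\mathcal N$ is $\{i-1,i\}$ or $\{i\}$. After it has moved, we have $g_{i-1}\ge2$ and

$$g_i=-(g_{i-1}+g_{i+1}+g_{i+2}+g_{i+3})\le-(2-2+2+2)\le-1.$$

So $\mathcal N$ is $\{i\}$ or $\{i,i+1\}$.

In all these cases the label is $i$ or $i+1$, which preserves the first fact. Label $i$ requires $g_{i-1}\le\delta$ or $g_{i-1}\le\hat g+\delta$, which preserves the second. The first move of robot $i+1$ requires $g_{i-1}\ge\hat g-\delta$, and $g_{i-1}$ never decreases during the stage. This preserves the third.

Both robots can advance only a bounded distance within the stage, so the stage ends. At its end, $g_i\le-1$, $g_{i+1}\le-1$ and $|g_{i-1}-\hat g|\le2\delta$. The other two gaps are unchanged. This is (14) for $t+1$.

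Now suppose that the exit condition holds. As robot $i$ moves, $\mathcal N$ is always $\{i-1,i\}$ or $\{i\}$, and the label is always $i$. So robot $i$ moves forever. Such a stage occurs within five stages after the machine halts. It has $i=1$ if the machine accepts and $i=2$ if it rejects.

Each earlier stage increases the largest coordinate by $O(N)$. For large $C$, the run therefore stays in $[-Q,Q]^5$ until the final stage. Thus the rule exits through $1$ if $w\in\mathcal L$, and through $2$ otherwise.

Apply Theorem 2, noting that $Q\ge2^m$. Only the fifth coordinate of $y$ depends on $w$, and it increases with $w$. ∎

Theorem 3 also limits the maps of regions of dominance proposed in [1]. The set $R_m$ does not depend on $w$, so its map of destinations contains the truth table of $\mathcal L$ on words of length $m$. Unless $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$, these maps have no representation of polynomial size that can be queried in polynomial time, however much preprocessing is allowed.

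There is also an unconditional consequence. Without noise, the nearest of $k$ rewards changes at most $k-1$ times along an axis-parallel line, if ties are broken in a fixed order. This is because the difference of two distances is monotone along the line. With noise, take $\mathcal L$ to be the words that end in $1$, for which $m'=O(m)$. Then a constant number of rewards with $O(m)$-bit coordinates make the destination alternate at least $2^m-1$ times along one line.

### 4.5 Relative Contribution

In [1], the value of a state is divided among the rewards that the agent collects. With noise, the natural counterpart is each reward's share of the expected return, as in reward decomposition [19].

**Definition 4.** Under an optimal policy from $x$, the *relative contribution* of $s\in R$ is

$$\frac1{V(x)}\,\mathbb E_x\sum_{t\ge0}\gamma^t\mathbf 1\{X_t=s\}.$$

These numbers sum to one. They can be misleading already in the ordinary planar grid world, even when the only noise is a uniformly random move.

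**Theorem 4.** *Let $n=1$, with $\varepsilon_1\ge0$ and $\varepsilon_2>0$. For every large $Q$ there are two unit rewards $s,s'\in\mathbb Z^2$, with coordinates $O(Q^{26})$, such that under every optimal policy from the origin:*

*(a) $s'$ has the dominant peak, and its relative contribution is at least $1-2^{-Q}$;*

*(b) with probability at least $1-2^{-Q}$, the first $2^Q$ rewards are all collected at $s$.*

*Proof.* The rule with no tests exits from $0$ through $1$. Apply Theorem 2, let $s=s_1$, and let $s'$ be the other reward. Theorem 2(a) gives (b).

The relative contribution of $s$ is at most $\mathcal P_s(0)/((1-\gamma)V(0))$, which is at most $2^{-Q}$ by Theorem 2(b). By (1),

$$\mathcal P_{s'}(0)\ge(1-2^{-Q})(1-\gamma)V(0)>\mathcal P_s(0).$$

This proves (a). ∎

The same bound applies to the instances of Theorem 3. There too, the reward that the agent collects accounts for at most a $2^{-Q}$ fraction of the initial value.

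## 5 Conclusion

We have shown that the explanations of [1] depend on determinism in an essential way. In our environment, at any positive noise level, the largest of a constant number of peaks still describes the value up to a constant factor. A reward that is nearest by a sufficient margin is still collected. In general, however, the dominant peak need not be the destination, and finding the destination is PSPACE-hard.

The construction uses a large constant number of rewards and places them very far away. The initial value is therefore tiny, so the result concerns optimal behavior and says nothing about policies that are only required to be optimal up to an additive error. We have not proved a matching PSPACE upper bound. We also do not know whether hardness holds with fewer than five robots, or with $\varepsilon_1=0$.
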